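\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\w}{\mathbf{w}}
\newcommand{\ws}{\mathbf{w}^\star}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\lzo}{\ell_{\textup{0-1}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\optrcn}{\mathrm{opt}_{\textup{RCN}}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Learning Massart Halfspaces with a Margin:\\ A Sign Check Suffices}
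\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halfspaces with margin $\gamma$ can be properly learned under $\eta$-Massart noise, to error $\eta+\eps$, from $\tO((\eps\gamma)^{-2})$ samples \cite{CKST24,DZ24}. We give a short proof of this theorem, with the explicit sample sizes of \cite{CKST24}. The progress made by one update is written as a product of two numbers, and we need only their signs and sizes. The proof uses no surrogate loss, expansion of the error over regions, projection, stopping argument or restart. The same factorization learns Massart generalized linear models from $\tO((\eps\gamma)^{-2})$ samples, which answers a question of \cite{CKST24}.
\end{abstract}

\section{Introduction}

This note concerns learning a large-margin halfspace from noisy labels, a task whose noiseless version is solved by the Perceptron \cite{Ros58}. Write $h_\w(\x):=\sign(\w\cdot\x)$, and let $\B^d$ be the Euclidean unit ball. The noise follows the model of \cite{MN06}.

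\begin{definition}[Massart halfspace model]\label{def:half}
Fix $\eta\in[0,\frac12]$ and $\gamma\in(0,1)$. A distribution $D$ of pairs $(\x,y)\in\B^d\times\{\pm1\}$ follows the \emph{$\eta$-Massart halfspace model with margin $\gamma$} if, for some unit vector $\ws$, almost surely
\[
|\ws\cdot\x|\ge\gamma\qquad\text{and}\qquad \eta(\x):=\pr[y\ne h_{\ws}(\x)\mid\x]\le\eta .
\]
\end{definition}

The learner seeks a vector $\w$ whose error $\lzo(\w):=\pr[h_\w(\x)\neq y]$ is at most $\eta+\eps$. This error was first reached in polynomial time by the improper learner of \cite{DGT19}, and then by the proper learner of \cite{CKMY20}. Chandrasekaran, Kontonis, Stavropoulos and Tian \cite{CKST24}, and independently Diakonikolas and Zarifis \cite{DZ24}, lowered the sample complexity to $\tO((\eps\gamma)^{-2})$. This is the rate known for random classification noise, where $\eta(\x)\equiv\eta$ \cite{DDKWZ23,KITBMV23}.

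Both algorithms iterate a one-line update. Their analyses first relate the update to the error by a calculation over regions of the domain. They then add a device to control the random iterates: stopping and restarting in one case, projection in the other. We ask whether this work is needed.
\begin{center}
\emph{Can learning under Massart noise be analyzed about as briefly as the Perceptron?}
\end{center}

\subsection{Our results}

\paragraph{Massart halfspace model.}
Our main contribution is a simpler proof of the main theorem of \cite{CKST24}.

\begin{theorem}[Informal, see Theorem~\ref{thm:half}]\label{thm:half-intro}
In the $\eta$-Massart halfspace model with margin $\gamma$, Algorithm~\ref{alg} finds $\w\in\B^d$ with $\lzo(\w)\le\eta+\eps$ with probability $0.99$. It takes $\tO(\gamma^{-2}\eps^{-2})$ samples and $\tO(d\gamma^{-2}\eps^{-4})$ time.
\end{theorem}

The formal version matches \cite[Theorem~3]{CKST24} for every failure probability, including the logarithms and the constants in the sample sizes. The algorithm is their Perspectron with its outer loop deleted, and Remark~\ref{rem:restart} covers the original algorithm too. The only outside result used to prove Theorem~\ref{thm:half} is the Azuma--Hoeffding inequality. Table~\ref{tab} compares the proofs.

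\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|p{6.3cm}|p{5cm}|}
\hline
Source & Relating the update to the error & Obtaining high probability\\
\hline\hline
\cite{CKST24} & expand both over the agreement region and its complement, then match terms & stopped potential and $\log\frac1\delta$ independent restarts\\
\hline
\cite{DZ24,MCDD26} & separate arguments inside and outside a band around the current hyperplane & projection and martingale concentration\\
\hline
\textbf{This note} & two factors have the same sign & martingale concentration\\
\hline
\end{tabular}
\caption{Ingredients of the analyses. All end by selecting an iterate on held-out examples. The analysis in \cite{MCDD26} also handles distribution drift.}
\label{tab}
\end{table}

\paragraph{Massart generalized linear models.}
In this extension, due to \cite{CKMY20}, the noise bound at $\x$ is $\frac12(1-|\sigma(\ws\cdot\x)|)$ for a known non-decreasing link function $\sigma$. The benchmark $\optrcn$ is the mean of this bound.

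\begin{theorem}[Informal, see Theorem~\ref{thm:glm}]\label{thm:glm-intro}
In the Massart generalized linear model (GLM) with an odd link and margin $\gamma$, one can find $\w\in\B^d$ with $\lzo(\w)\le\optrcn+\eps$ with probability $0.99$, within the sample and time bounds of Theorem~\ref{thm:half-intro}.
\end{theorem}

The sample bound in \cite{CKST24} is $\tO(\gamma^{-2}\eps^{-4})$, and removing the extra $\eps^{-2}$ is posed there as an open problem. In addition, Appendix~\ref{app:fast} gives an optional selection rule that lowers the time in both theorems to $\tO(d\gamma^{-2}\eps^{-2})$.

\subsection{Technical overview}

\paragraph{Learning Massart halfspaces.}
Score the current hypothesis on a fresh example by $r=\one\{h_\w(\x)\ne y\}-\eta$. By definition, $\E[r]$ is the excess error that we want to bound. The update direction $\g$ is a multiple of $r\x$, and its progress factors as
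\[
\g\cdot(\w-\ws)=r\kappa,
\]
where the ratio $\kappa$ does not depend on the label. We use two properties of $\kappa$.

First, $\kappa-1$ has the sign of $\E[r\mid\x]$, so multiplying $r$ by $\kappa$ can only raise its mean. Expected progress therefore dominates excess error, and neither quantity has to be computed.

Second, $|\kappa|\le1/\gamma$ however long $\w$ is. Cauchy--Schwarz would only bound the progress by $\norm{\w-\ws}/\gamma$, which requires control of the iterates. The bound on $\kappa$ lets us apply Azuma--Hoeffding directly to a single unconstrained run. Total progress telescopes, so the average iterate has small error.

\paragraph{Learning Massart GLMs.}
Here the learner must guess the noise bound from its own margin $|\w\cdot\x|$. A wrong guess hurts only where $\w$ disagrees with $\ws$ and has the smaller margin. With the weights of \cite{DZ24} we have $\kappa\ge2$ at these points, which pays for the guess.

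\subsection{Related work}

The closest work is \cite{CKST24}. Our halfspace update, step size and selection rule are theirs, and the comparisons of $\kappa$ with $1$ occur inside the calculation that proves their Lemma~2. What we add is the observation that, once $r$ is factored out, these comparisons are the whole argument, and that the same factorization bounds the martingale increments.

The score $r$ appears in the identity of \cite{DGT19} that expresses the Leaky-ReLU loss as $r|\w\cdot\x|$. Inverse-margin weights were used in \cite{CKMY20,DKTZ24}. The inequality between progress and excess error is proved for clipped weights in \cite{DZ24}, along with a martingale analysis of one projected run. Ma, Cao, Diakonikolas and Diakonikolas \cite{MCDD26} extend this approach to drifting distributions and, as we do, bound the average error of the iterates. The telescoping step is the usual analysis of online gradient descent \cite{Zin03}, and following it by martingale concentration is standard in online-to-batch conversion \cite{CCG04}.

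\subsection{Limitations and open problems}

As in the theorems of \cite{CKST24}, the learner is given $\gamma$ and $\eta$ (or $\sigma$). We do not improve the sample complexity for halfspaces. Nor do we compete with $\lzo(\ws)$, a goal that faces statistical query lower bounds \cite{NT22}. We do not know whether a similarly short argument handles an unknown link function.

\section{Preliminaries}

Norms are Euclidean, $\sign(0)=1$, and $[T]=\{1,\dots,T\}$. Running times count arithmetic operations and evaluations of $\sigma$. We use one concentration inequality, which includes Hoeffding's bound for independent variables.

\begin{fact}[{Azuma--Hoeffding; see \cite[Lemma~A.7]{CL06}}]\label{fact}
Let $Z_1,\dots,Z_T$ be adapted to a filtration $(\F_t)_{t\ge0}$ and take values in a fixed interval of length $L$. Let $X=\sum_{t\in[T]}(\E[Z_t\mid\F_{t-1}]-Z_t)$. For every $s>0$, each of $\pr[X\ge s]$ and $\pr[X\le-s]$ is at most $\exp(-2s^2/(TL^2))$.
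\end{fact}

\section{Massart halfspaces}\label{sec:half}

Throughout this section, $D$ and $\ws$ are as in Definition~\ref{def:half}. The update direction is
\begin{equation}\label{eq:g}
\g(\w;\x,y):=\frac{\one\{h_\w(\x)\ne y\}-\eta}{|\w\cdot\x|+\gamma}\;h_\w(\x)\,\x .
\end{equation}

\subsection{A sign check for Massart halfspaces}

\begin{lemma}[One step]\label{lem:step}
For every $\w\in\R^d$ and for $(\x,y)\sim D$, the vector $\g=\g(\w;\x,y)$ satisfies
\begin{equation}\label{eq:three}
\norm{\g}\le\frac1\gamma,\qquad |\g\cdot(\w-\ws)|\le\frac1\gamma,\qquad \E[\g\cdot(\w-\ws)]\ge\lzo(\w)-\eta .
\end{equation}
\end{lemma}

\begin{proof}
Put $r=\one\{h_\w(\x)\ne y\}-\eta$, $a=|\w\cdot\x|$ and $b=-h_\w(\x)\,(\ws\cdot\x)$. Then
\[
\g\cdot(\w-\ws)=r\kappa,\qquad\text{where }\ \kappa=\frac{a+b}{a+\gamma}.
\]
The first two bounds hold because $|r|\le1$, $\norm{\x}\le1$ and $|\kappa|\le\frac{a+1}{a+\gamma}\le\frac1\gamma$. For the third:
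\begin{itemize}
\item if $h_\w(\x)=h_{\ws}(\x)$, then $\E[r\mid\x]\le0$, and $\kappa\le1$ since $b<0$;
\item if $h_\w(\x)\ne h_{\ws}(\x)$, then $\E[r\mid\x]\ge1-2\eta\ge0$, and $\kappa\ge1$ since $b\ge\gamma$.
\end{itemize}
As $\kappa$ is a function of $\x$, we get $\E[r\kappa]\ge\E[r]=\lzo(\w)-\eta$.
\end{proof}

\subsection{Perspectron in one run}\label{sec:run}

\begin{algorithm}[H]
\caption{The Perspectron of \cite{CKST24}, without restarts}\label{alg}
\DontPrintSemicolon
\textbf{Input:} independent examples $(\x^t,y^t)\sim D$ for $t\in[T_1+T_2]$\;
$\w^1\gets\mathbf 0$, \ $\lambda\gets\gamma/\sqrt{T_1}$\;
\lFor{$t\in[T_1]$}{$\w^{t+1}\gets\w^t-\lambda\,\g(\w^t;\x^t,y^t)$}
$\w\gets$ a vector among $\w^1,\dots,\w^{T_1}$ with the fewest mistakes on the last $T_2$ examples\;
\textbf{Return:} $\w/\max(1,\norm{\w})$\;
\end{algorithm}

\begin{lemma}[One run]\label{lem:run}
Let $T=T_1$ and $\delta\in(0,1)$. With probability at least $1-\frac\delta2$,
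\[
\frac1T\sum_{t\in[T]}\lzo(\w^t)\le\eta+\frac{1+\sqrt{2\ln(2/\delta)}}{\gamma\sqrt T}.
\]
\end{lemma}

\begin{proof}
Let $Z_t=\g(\w^t;\x^t,y^t)\cdot(\w^t-\ws)$, and let $\F_t$ be generated by the first $t$ examples. The first bound in \eqref{eq:three} gives
\[
\norm{\w^{t+1}-\ws}^2\le\norm{\w^t-\ws}^2-2\lambda Z_t+\tfrac1T .
\]
Summing from $\norm{\w^1-\ws}^2=1$ yields $\sum_tZ_t\le1/\lambda=\sqrt T/\gamma$. Hence, by the third bound,
\begin{equation}\label{eq:chain}
\sum_{t\in[T]}\bigl(\lzo(\w^t)-\eta\bigr)\le\sum_{t\in[T]}\E[Z_t\mid\F_{t-1}]\le\frac{\sqrt T}{\gamma}+X,
\end{equation}
with $X$ as in Fact~\ref{fact}. By the second bound, that fact applies with $L=2/\gamma$. So $X\le\sqrt{2T\ln(2/\delta)}/\gamma$ with probability at least $1-\frac\delta2$.
\end{proof}

\begin{theorem}[Learning Massart halfspaces]\label{thm:half}
Let $D$ follow the $\eta$-Massart halfspace model with margin $\gamma$, and let $\eps,\delta\in(0,1)$. Suppose that $T_1\ge\frac{16}{\eps^2\gamma^2}\lceil\log_2\frac2\delta\rceil$ and $T_2\ge\frac8{\eps^2}\ln\frac{4T_1}\delta$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} has error at most $\eta+\eps$. For the least such $T_1,T_2$, the algorithm takes
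\[
O\left(\frac{\log\frac2\delta}{\eps^2\gamma^2}+\frac{\log\frac2{\eps\gamma\delta}}{\eps^2}\right)\text{ samples}\quad\text{and}\quad O\left(\frac{d\log\frac2\delta\,\log\frac2{\eps\gamma\delta}}{\eps^4\gamma^2}\right)\text{ time.}
\]
\end{theorem}

\begin{proof}
Since $\lceil\log_2\frac2\delta\rceil\ge2$, the bound in Lemma~\ref{lem:run} is at most $\eta+\frac\eps4\bigl(\frac1{\sqrt2}+\sqrt{2\ln2}\bigr)<\eta+\frac\eps2$. So, except with probability $\frac\delta2$, some iterate has error at most $\eta+\frac\eps2$.

The last $T_2$ examples are independent of the iterates. By Fact~\ref{fact} and a union bound, they estimate all $T_1$ errors to within $\frac\eps4$, except with probability $2T_1e^{-T_2\eps^2/8}\le\frac\delta2$. The selected iterate then has error at most $\eta+\eps$, and rescaling it does not change its halfspace. The algorithm uses $T_1+T_2$ samples and $O(dT_1T_2)$ time.
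\end{proof}

This completes the proof of the main theorem. Nothing below is needed for it.

\begin{remark}[The version with restarts]\label{rem:restart}
Since $(1-2\eta)h_\w(\x)-y=2r\,h_\w(\x)$, a run of length $T$ in \cite{CKST24}, with their step size $\gamma/(2\sqrt T)$, has exactly our iterates. The variable $X$ in \eqref{eq:chain} has mean zero and variance at most $T/\gamma^2$. Cantelli's inequality, $\pr[X\ge s]\le\mathrm{Var}[X]/(\mathrm{Var}[X]+s^2)$, gives $X<\sqrt T/\gamma$ with probability at least $\frac12$. On this event, if $T\ge16/(\eps\gamma)^2$, some iterate has error below $\eta+\frac\eps2$. Thus $\lceil\log_2\frac2\delta\rceil$ independent runs all fail with probability at most $\frac\delta2$, and the selection step above proves the guarantee for the original algorithm.
\end{remark}

\section{Massart GLMs}\label{sec:glm}

We treat the general model of \cite[Definition~3]{CKST24}, in which the link need not be odd.

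\begin{definition}[Massart GLM]\label{def:glm}
Let $\sigma:[-1,1]\to[-1,1]$ be non-decreasing, with $\bigl||\sigma(t)|-|\sigma(-t)|\bigr|\le\tau$ for all $t$. A distribution $D$ on $\B^d\times\{\pm1\}$ follows the \emph{$\sigma$-Massart GLM with shift $\tau$ and margin $\gamma\in(0,1)$} if, for some unit vector $\ws$, almost surely
\[
|\ws\cdot\x|\ge\gamma\qquad\text{and}\qquad\pr[y\ne h_{\ws}(\x)\mid\x]\le\tfrac12\bigl(1-|\sigma(\ws\cdot\x)|\bigr).
\]
We write $\optrcn:=\E\bigl[\frac12(1-|\sigma(\ws\cdot\x)|)\bigr]$.
\end{definition}

We first make the noise bound symmetric. For $t\in[0,1]$, let
\[
m(t):=\max(|\sigma(t)|,|\sigma(-t)|)=\max(\sigma(t),-\sigma(-t)),\qquad \psi(t):=\tfrac12\bigl(1-\max(0,m(t)-\tau)\bigr),
\]
and set $\psi(t):=\psi(1)$ for $t>1$. The function $m$ is non-decreasing, so $\psi:[0,\infty)\to[0,\frac12]$ is non-increasing. From $m(|t|)-\tau\le|\sigma(t)|\le m(|t|)$ we get
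\begin{equation}\label{eq:psi}
\pr[y\ne h_{\ws}(\x)\mid\x]\le\psi(|\ws\cdot\x|),\qquad \bar\eta:=\E[\psi(|\ws\cdot\x|)]\le\optrcn+\tfrac\tau2 .
\end{equation}
In place of \eqref{eq:g} we use the following direction, whose denominator is taken from \cite{DZ24}:
\begin{equation}\label{eq:gglm}
\g(\w;\x,y):=\frac{\one\{h_\w(\x)\ne y\}-\psi(|\w\cdot\x|)}{\max(|\w\cdot\x|,\gamma/2)}\;h_\w(\x)\,\x .
\end{equation}

\begin{lemma}[One step for GLMs]\label{lem:glm}
Under Definition~\ref{def:glm}, for every $\w\in\R^d$, the vector \eqref{eq:gglm} satisfies \eqref{eq:three} with $(\bar\eta,\gamma/3)$ in place of $(\eta,\gamma)$.
\end{lemma}

\begin{proof}
Keep $a$ and $b$ from Lemma~\ref{lem:step}. Now $\g\cdot(\w-\ws)=r\kappa$ with
\[
r=\one\{h_\w(\x)\ne y\}-\psi(a),\qquad \kappa=\frac{a+b}{\max(a,\gamma/2)} .
\]
Thus $\norm{\g}\le\frac2\gamma$ and $|r\kappa|\le1+\frac2\gamma\le\frac3\gamma$. Let $p=\pr[h_\w(\x)\ne y\mid\x]$. The third bound follows by averaging over $\x$ once we show
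\[
(p-\psi(a))\,\kappa\ge p-\psi(|b|).
\]
By \eqref{eq:psi}, we have $p\le\psi(|b|)$ when $b<0$, and $p\ge1-\psi(b)\ge\frac12$ when $b>0$. Recall also that $|b|\ge\gamma$.
\begin{itemize}
\item If $b<0$, then $\kappa\le1$ and $\kappa$ has the sign of $a-|b|$. As $\psi$ is non-increasing, $(p-\psi(a))\kappa\ge(p-\psi(|b|))\kappa\ge p-\psi(|b|)$.
\item If $0<b\le a$, then $\kappa\ge1$ and $p-\psi(a)\ge p-\psi(b)\ge0$.
\item If $b>a$, then $a+b\ge\max(2a,\gamma)$, so $\kappa\ge2$. Hence $(p-\psi(a))\kappa\ge2p-1\ge p-\psi(b)$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}[Learning Massart GLMs]\label{thm:glm}
Let $D$ be as in Definition~\ref{def:glm}, and let $\eps,\delta\in(0,1)$. Run Algorithm~\ref{alg} with the direction \eqref{eq:gglm}, with $\lambda=\gamma/(3\sqrt{T_1})$, and with $T_1\ge\frac{144}{\eps^2\gamma^2}\lceil\log_2\frac2\delta\rceil$ and $T_2\ge\frac8{\eps^2}\ln\frac{4T_1}\delta$. With probability at least $1-\delta$, the output has error at most $\optrcn+\frac\tau2+\eps$. For the least such $T_1,T_2$, the sample and time bounds of Theorem~\ref{thm:half} hold.
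\end{theorem}

\begin{proof}
The proofs of Lemma~\ref{lem:run} and Theorem~\ref{thm:half} use only \eqref{eq:three} and $\norm{\ws}=1$. By Lemma~\ref{lem:glm}, they apply with $(\bar\eta,\gamma/3)$ and give error at most $\bar\eta+\eps$. Now use \eqref{eq:psi}.
\end{proof}

\appendix

\section{Learning in nearly-linear time}\label{app:fast}

Algorithm~\ref{alg} spends most of its time testing every iterate on every held-out example. Lemma~\ref{lem:run} controls the \emph{average} error, so we can instead find a good iterate by bisection. This is the method of conditional expectations, with the expectations estimated by sampling.

\begin{lemma}[Selection by bisection]\label{lem:bisect}
Let $k\ge1$ and $\eps,\delta\in(0,1)$, and suppose we are given a list of $2^k$ vectors with average error $\mu$. Using $O(k^3\eps^{-2}\log\frac{2k}\delta)$ fresh examples and $O(d)$ time per example, we can select a member of the list whose error is at most $\mu+\frac\eps2$ with probability at least $1-\frac\delta2$.
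\end{lemma}

\begin{proof}
Split the list into halves. Estimate the average error of each half from $\lceil8k^2\eps^{-2}\ln\frac{8k}\delta\rceil$ independent trials, each of which tests a uniformly random member of that half on a fresh example. Keep the half with the smaller estimate, and repeat until one vector remains.

By Fact~\ref{fact}, conditionally on the earlier rounds, an estimate is off by more than $\frac\eps{4k}$ with probability at most $\frac\delta{4k}$. So all $2k$ estimates are accurate with probability at least $1-\frac\delta2$. The better half has average error at most that of the current list, so each of the $k$ rounds then raises the average by at most $\frac\eps{2k}$.
\end{proof}

Round $T_1$ up to a power of two and use Lemma~\ref{lem:bisect} as the selection step. The error guarantees of Theorems~\ref{thm:half} and~\ref{thm:glm} are unchanged. Up to factors polylogarithmic in $\frac1{\eps\gamma\delta}$, both learners then take $\gamma^{-2}\eps^{-2}$ samples and $d\gamma^{-2}\eps^{-2}$ time.

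\end{document}
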